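\documentclass[12pt]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\SOC}{\mathrm{SOC}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lt}{\underline{\tau}}
\newcommand{\ut}{\overline{\tau}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}

\begin{document}

\begin{frontmatter}

\title{Multi-stage Stochastic Optimal Power Flow with Controllable Voltage Regulation: Closing the Relaxation Gap at Active Voltage Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

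\begin{abstract}
We study the multi-stage stochastic Alternating Current Optimal Power Flow (AC OPF) problem on single-phase radial networks with storage. Grangereau, van Ackooij and Gaubert proved that a linear restriction of this problem has no second-order cone relaxation gap. They left open the cases of controllable transformers and capacitor banks. We extend their theorem to any number of continuously controllable transformers and of capacitor banks, for their whole class of costs and with no new assumption on the network. For costs driven by losses and imported power, we then remove the linearized voltage limit from the operating point. It suffices that some other setting of the regulation devices meets the limits with a margin proportional to its losses. The gap then vanishes even when the true upper voltage limits are active, with fixed injections and with reverse power flows. The constant in the margin is optimal. We deduce an a posteriori bound and an a priori exactness condition for the unrestricted problem. Explicit examples show that the extension to controllable transformers suggested in the earlier work is false.
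\end{abstract}

\begin{keyword}
Optimal Power Flow, multistage stochastic optimization, convex relaxation, tap changers, capacitor banks
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Motivation}
The operator of a feeder with solar production and batteries plans under uncertainty. Voltages are kept in range by Voltage Regulation Transformers (VRTs), capacitor banks and reactive power compensators. When tap ratios are optimized, an upper voltage limit is typically active: a higher voltage lowers the losses, so the optimizer raises it until some bus reaches its limit. The usual guarantees for convex relaxations with fixed loads exclude this situation. Our purpose is to cover it.

\subsection{Optimal Power Flow Problem}
On a radial network, the AC OPF problem has one non-convex equation per line. Turning these equations into inequalities gives the Second-Order Cone (SOC) relaxation \cite{FL}. This relaxation can have a gap, since fictitious losses lower the voltages. The standard remedy \cite{GLTL,Huang} is to impose the upper limits on the voltages of the lossless linear model, which overestimate the true ones.

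Grangereau, van Ackooij and Gaubert \cite{GAG} brought this approach to multi-stage stochastic problems with storage. Their main result \cite[Theorem 1]{GAG} concerns the problem restricted by the linearized voltage limits and by a sign constraint on the linearized flows. It states that this problem has no relaxation gap, for a large class of monotone costs. Tap ratios must be fixed and shunt elements absent. Controllable VRTs and capacitor banks are left open in \cite[Sections 5.2 and 5.3]{GAG}.

\subsection{Contributions}
Theorem \ref{th:one} settles both questions. It applies to every passive radial network with continuously controllable VRTs and capacitor banks, and to all the costs of \cite{GAG}. It contains \cite[Theorem 1]{GAG} as the case without these devices.

Theorem \ref{th:two} is our main result. For costs driven by losses and imported power, the operating point is subject to the true voltage and line limits, and to no conservative version of them. We ask instead for a \emph{witness}: a second relaxed operating point, with the same battery powers but its own taps and reactive powers, which meets the limits with an explicit margin. This constraint is convex, and the restricted problem has no gap. Theorem \ref{th:three} shows that, without capacitor banks, the linearized limits can serve as the margin, at a tap setting which need not be the one applied. One more condition is then needed, on the behavior of the feeder at a lowered supply voltage.

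Theorems \ref{th:post} and \ref{th:prior} draw the consequences for the unrestricted problem. With a tap changer at the substation, the a priori condition bears on the spread of the voltages along the feeder, whereas that of \cite{GAG} bears on their maximum. Proposition \ref{prop:sharp} shows that the margin of Theorem \ref{th:two} cannot be scaled down, and that this theorem cannot cover all monotone costs.

We assume throughout that tap moves are free of charge and not coupled in time. For discrete taps we obtain a feasible policy and a bound, but not a vanishing gap.

\subsection{Related work}
Voltage limits may be active in the exactness results of \cite{FL,LTZ}, but these require injections to be free, in suitable directions, at all buses. For fixed loads, the results of \cite{GLTL,Huang,GAG} rely on the linearized voltage limits. Nick et al.\ \cite{Nick} include line shunts and current limits, using conservative versions of the limits and contraction conditions on the network. Liu and Paolone \cite{LP} have recently weakened these conditions. Dai \cite{Dai} combines the arguments of \cite{FL} and \cite{GLTL} subtree by subtree, in a certificate evaluated at a KKT point, for networks without shunts or tap changers. Convex models of controllable VRTs appear in \cite{LLWO,BGZ}. We know of no earlier a priori exactness theorem which allows optimized taps and active upper voltage limits with fixed injections.

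Several of our tools are borrowed. The monotone sweep comes from \cite{Huang,GAG}, and a related monotone iteration is used in \cite{DMS}. Our treatment of reverse flows recasts the matrix products of \cite{GLTL} as a change of variables. Averaging with a strictly feasible point is the classical argument for exact penalties \cite{Zangwill}. What we add is a tap rule which preserves monotonicity, and a bound on the violation of the limits in terms of the losses saved by the sweep. Together they allow this averaging to be done separately at each node of the scenario tree.

\subsection{Outline of the paper}
Section \ref{sec:model} gives the model and Section \ref{sec:restrict} the restrictions. The theorems are proved in Section \ref{sec:gap}. Section \ref{sec:discuss} deals with reverse flows, discrete taps and unbalanced networks. Section \ref{sec:cases} contains the examples.

\subsection{Notation}
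The network is a tree on $\B=\{0,\dots,n\}$ with root $0$, and $\N=\B\setminus\{0\}$. Line $i\in\N$ is directed from bus $i$ to its parent $\pi(i)$. Its impedance is $z_i$, and $r_i=\Re(z_i)$. We write $i\preceq k$ if $i$ lies on the path from $k$ to the root, and $i\prec k$ if moreover $i\neq k$. For complex numbers, $\ip{a}{b}=\Re(a^*b)$, and $\leq_{\mathbb C}$ compares both real and imaginary parts. Inequalities between vectors or matrices are component-wise. The optimal value of a problem is denoted by $\val(\cdot)$.

\section{The multistage stochastic AC OPF model with voltage regulation}\label{sec:model}

\subsection{Formulation of the problem}
The network is passive: $z_i\geq_{\mathbb C}0$ for all $i$. Bus $i\in\N$ carries a capacitor bank of susceptance $b_i\geq0$. As in \cite[Section 5]{GAG}, bus $j\in\B$ feeds its children through an ideal transformer. Its squared ratio can be chosen in $[\lt_j,\ut_j]\subset(0,+\infty)$, and $\lt_j=\ut_j=1$ if there is no transformer.

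Uncertainty is described by a finite scenario tree. The storage variables (injected powers, absorbed powers and states of charge at all nodes) obey the linear bounds and dynamics of \cite{GAG}. We only use the fact that these constraints involve no other variable.

Consider one node of the scenario tree. Let $p_i$ be the net power supplied by the battery at bus $i$, and $s^d_i$ the residual demand. The remaining variables are the flexible reactive powers $q$, the injections $s$ and $s_0$, the sending-end flows $S$, the squared currents $\I$, the squared bus voltages $v$ and the squared secondary voltages $w$ of the transformers. They satisfy, for $i\in\N$:
\begin{align}
&s_i=p_i+\ii q_i-s^d_i,\qquad \underline q_i\leq q_i\leq\overline q_i,\label{eq:inj}\\
&S_i=\sum_{k\succeq i}(s_k+\ii b_kv_k)-\sum_{k\succ i}z_k\I_k,\qquad s_0=-\sum_{k\in\N}(s_k+\ii b_kv_k-z_k\I_k),\label{eq:flow}\\
&v_0=1,\qquad v_i=w_{\pi(i)}+h_i,\quad\text{where } h_i:=2\ip{z_i}{S_i}-|z_i|^2\I_i.\label{eq:volt}
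\end{align}
A solution $y=(q,s,s_0,S,\I,v,w)$ of \eqref{eq:inj}--\eqref{eq:volt} is called a \emph{state}. Its losses are $L(y)=\sum_i r_i\I_i$, and $\Re(s_0)=L(y)-\sum_{i\in\N}\Re(s_i)$. The operating limits are:
\begin{align}
&\lt_jv_j\leq w_j\leq\ut_jv_j,&&j\in\B,\label{eq:tap}\\
&v_i\geq\lv_i,&&i\in\N,\label{eq:low}\\
&v_i\leq\uv_i,\qquad \I_i\leq\overline\I_i,\qquad |S_i|^2\leq\overline S_i^2,&&i\in\N,\label{eq:up}
\end{align}
where $0<\lv_i\leq\uv_i<+\infty$ and the line limits may be infinite. The non-convex constraint is:
\begin{equation}\label{eq:ac}
v_i\I_i=|S_i|^2,\qquad i\in\N.
\end{equation}

Problem $(P)$ is to minimize a convex expected cost $C$, under the storage constraints and under \eqref{eq:inj}--\eqref{eq:ac} at every node. We consider two classes of costs.
\begin{itemize}
\item $C$ is \emph{monotone} if it does not increase when a state $y$ is replaced by a state $y'$ with the same injections $s$ such that
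\begin{equation}\label{eq:mono}
\I'\leq\I,\quad |S'|\leq|S|,\quad S'\geq_{\mathbb C}S,\quad s_0'\leq_{\mathbb C}s_0,\quad v'\geq v.
\end{equation}
All the costs allowed in \cite[Theorem 1]{GAG} are monotone.
\item $C$ is \emph{loss-driven} if it depends only on the storage variables and on the values of $L$ and $\Re(s_0)$ at the nodes, and is non-decreasing in these values. Both costs of the numerical study in \cite{GAG} are loss-driven.
\end{itemize}

\subsection{On the non-anticipativity constraints}
We attach one copy of each variable to each node of the scenario tree. Scenarios with a common past thus share their decisions, and non-anticipativity holds by construction. Our proofs modify the states one node at a time and leave the storage variables unchanged. We therefore omit the node index. All parameters introduced below may depend on the node, and all assumptions are made at every node.

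\subsection{Second-Order Cone relaxation}
The relaxation $(P_\SOC)$ is obtained by replacing \eqref{eq:ac} with
\begin{equation}\label{eq:soc}
v_i\I_i\geq|S_i|^2,\qquad i\in\N.
\end{equation}
The subscript SOC has the same meaning for the restricted problems.

\section{Restrictions of the feasible set}\label{sec:restrict}

\subsection{An order on the states}
We first introduce parameters $\beta\geq0$ which measure how much reverse flow is tolerated. The setting of \cite{GAG} is $\beta=0$, and the reader may keep this case in mind.

Let $\G$ contain two elements for each $k\in\N$: the line $k$ and the bank $\hat k$. Each element $g$ has a bus $a(g)$ and a direction $\zeta_g$:
\[
a(k)=\pi(k),\quad \zeta_k=z_k,\qquad\qquad a(\hat k)=k,\quad \zeta_{\hat k}=\ii b_k.
\]
Let $\G_i=\{g:a(g)\succeq i\}$ for $i\in\B$. Choose numbers $\beta_{i,g}\geq0$ for $i\in\N$ and $g\in\G$, with $\beta_{i,g}=0$ if $g\notin\G_i$ or $\zeta_g=0$. Set
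\[
\zeta_{i,g}=\zeta_g-\sum_{i\prec l\preceq a(g)}\beta_{l,g}z_l,\qquad i\in\B,\ g\in\G_i.
\]
We assume the following from now on. For $\beta=0$ it holds automatically, since all directions then lie in the first quadrant.
\begin{description}
\item[(H.Ang)] Any two of the numbers $\zeta_{i,g}$ have a non-negative inner product.
\end{description}

Define coordinates $x\in\mathbb R^{\G}$, from the leaves to the root, by
\begin{equation}\label{eq:x}
x_{\hat i}=-v_i,\qquad x_i=\I_i+\sum_g\beta_{i,g}x_g,\qquad i\in\N.
\end{equation}
The map $(\I,v)\mapsto x$ is a linear bijection. Substituting \eqref{eq:x} into \eqref{eq:flow} and into the definition of $h_i$ gives
\begin{equation}\label{eq:affine}
\begin{gathered}
S_i=\sum_{k\succeq i}s_k-\sum_{g\in\G_i}\zeta_{i,g}x_g,\qquad
s_0=-\sum_{k\in\N}s_k+\sum_{g\in\G}\zeta_{0,g}x_g,\\
h_i=2\sum_{k\succeq i}\ip{z_i}{s_k}-\sum_{g\in\G}d_{i,g}x_g.
\end{gathered}
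\end{equation}
Here $d_{i,i}=|z_i|^2$, $d_{i,g}=\ip{z_i}{\zeta_{i,g}+\zeta_{\pi(i),g}}$ for $g\in\G_i$, and $d_{i,g}=0$ otherwise. Since $z_i=\zeta_{\pi(i),i}$, (H.Ang) gives $d_{i,g}\geq0$.

For two states, we write $y'\sqsubseteq y$ if $s'=s$, $x'\leq x$ and $w'\geq w$. This implies $v'\geq v$.

\subsection{Sensitivity constants}
For $\tau\in\mathbb R_+^{\N}$, define a non-negative matrix indexed by $\N$:
\[
M(\tau)_{i,k}=\tau_k\mathbf 1_{k=\pi(i)}+2\Im(z_i)b_k\mathbf 1_{k\succeq i}.
\]
If $w_j=\tau_jv_j$ for $j\in\N$, eliminating $S$ from \eqref{eq:volt} yields
\begin{equation}\label{eq:elim}
v_i=(M(\tau)v)_i+w_0\mathbf 1_{\pi(i)=0}+2\sum_{k\succeq i}\ip{z_i}{s_k}-|z_i|^2\I_i-2\sum_{k\succ i}\ip{z_i}{z_k}\I_k.
\end{equation}
The next assumption is used only for loss-driven costs.
\begin{description}
\item[(H.Loss)] The spectral radius of $M(\ut)$ is less than $1$. Moreover, with $D=(\mathrm{Id}-M(\lt))^{-1}(d_{i,k})_{i,k\in\N}$,
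\[
\lambda_k:=\Re(\zeta_{0,k})+\sum_{l\in\N}\Re(\zeta_{0,\hat l})D_{l,k}>0,\qquad k\in\N.
\]
\end{description}
The first part plays the role of condition C1 in \cite{Nick}. It always holds when $b=0$, as $M(\ut)$ is then nilpotent. It implies $(\mathrm{Id}-M(\tau))^{-1}\geq0$ for $0\leq\tau\leq\ut$, hence $D\geq0$. We have $\Re(\zeta_{0,\hat l})\leq0$ and $\lambda_k\leq r_k$. For $\beta=0$, the second part only says that $r_k>0$. Under (H.Loss), set
\[
K_i=\max_{k\in\N}\frac{D_{i,k}}{\lambda_k},\qquad
K_i'=\max_{k\in\N}\frac{\beta_{i,k}+\sum_l\beta_{i,\hat l}D_{l,k}}{\lambda_k}.
\]
Note that $K'=0$ when $\beta=0$.

\subsection{Presentation of the restricted problems}
We associate with $y$ a second state $y^\Lin$, subject to the linear constraints
\begin{align}
&\I^\Lin=0,\qquad y^\Lin\text{ satisfies \eqref{eq:tap}},\qquad y^\Lin\sqsubseteq y,\label{eq:copy}\\
&2\ip{\zeta_{i,g}}{S_i^\Lin}\leq\beta_{i,g}v_i,\qquad i\in\N,\ g\in\G_i.\label{eq:rev}
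\end{align}
For given battery powers $p$, let $\F(p)$ be the set of pairs $(y,y^\Lin)$ satisfying \eqref{eq:inj}--\eqref{eq:up}, \eqref{eq:soc}, \eqref{eq:copy} and \eqref{eq:rev}. It is closed and convex.

Problem $(P')$ is obtained from $(P)$ by adding, at every node, \eqref{eq:copy}, \eqref{eq:rev} and
\begin{equation}\label{eq:safe}
v_i^\Lin\leq\uv_i,\qquad \I_i+e_i\leq\overline\I_i,\qquad |S_i|^2+\uv_ie_i\leq\overline S_i^2,\qquad i\in\N,
\end{equation}
where $e_i:=\sum_g\beta_{i,g}(x_g-x_g^\Lin)\geq0$.

Suppose that $\beta=0$, $b=0$ and there is no transformer. Then $e=0$, the relation $y^\Lin\sqsubseteq y$ is automatic by \cite[Lemma 1]{GAG}, and \eqref{eq:rev} reads $\Re(z_k^*S_i^\Lin)\leq0$ for $k\succ i$. So $(P')$ is exactly the restricted problem of \cite{GAG}.

Problem $(P'')$ is obtained from $(P)$ by adding, at every node, \eqref{eq:copy}, \eqref{eq:rev} and a \emph{witness}. This is a pair $(\check y,\check y^\Lin)\in\F(p)$ such that, for $i\in\N$,
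\begin{equation}\label{eq:wit}
\check v_i+K_iL(\check y)\leq\uv_i,\quad
\check\I_i+K_i'L(\check y)\leq\overline\I_i,\quad
|\check S_i|^2+\uv_iK_i'L(\check y)\leq\overline S_i^2.
\end{equation}
The witness shares only $p$ with the operating point $y$, and does not enter the cost. Constraint \eqref{eq:safe} is not imposed in $(P'')$. Both $(P'_\SOC)$ and $(P''_\SOC)$ have only linear and second-order cone constraints.

\subsection{Conditions ensuring that the restriction removes no feasible point}
Under (H.Loss), \eqref{eq:elim} shows that each $s$ determines a unique state with $\I=0$ and $w_j=\ut_jv_j$ for all $j\in\B$. We denote it by $y^\Top(s)$. It is affine in $s$.

\begin{lemma}\label{lem:top}
Assume (H.Loss). Let $y$ be a state with $\I\geq0$, $v>0$ and $w_j\leq\ut_jv_j$ for all $j$. Then $y^\Lin=y^\Top(s)$ satisfies \eqref{eq:copy}.
\end{lemma}

\begin{proof}
The state $y$ satisfies \eqref{eq:elim} for $\tau=\ut$, with $\leq$ in place of the equality. The terms in $\I$ are non-positive by passivity, and $w_0\leq\ut_0$. Hence $(\mathrm{Id}-M(\ut))(v^\Top-v)\geq0$, and $v^\Top\geq v>0$. It follows that $w^\Top\geq w$ and that $y^\Top$ satisfies \eqref{eq:tap}. Finally, $x^\Top\leq x$ follows from \eqref{eq:x} by induction from the leaves.
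\end{proof}

We now look for witnesses in which only the substation tap adapts to $p$. Fix admissible reactive powers $\check q$, ratios $\check\tau_j\in[\lt_j,\ut_j]$ for $j\in\N$, and squared currents $\check\I\geq0$. Let $\Lambda=\sum_ir_i\check\I_i$. With these choices, the solution of \eqref{eq:elim} is $v_i=\nu_i(p)+\mu_iw_0$, where $\nu_i$ is affine and $\mu_i>0$. Let $\mathcal P$ be the box defined by the power ratings of the batteries.

\begin{proposition}\label{prop:prior}
Assume (H.Loss) and that, for all $p\in\mathcal P$ and $i,k\in\N$:
\begin{enumerate}
\item $2\ip{\zeta_{i,g}}{S_i^\Top(s)}\leq\beta_{i,g}\lv_i$ for all $g\in\G_i$ and all $s$ allowed by \eqref{eq:inj};
\item $\check\I_i+K_i'\Lambda\leq\overline\I_i$, and $|S_i|^2\leq\min(\lv_i\check\I_i,\ \overline S_i^2-\uv_iK_i'\Lambda)$ whenever $S$ is given by \eqref{eq:inj}--\eqref{eq:flow} with $q=\check q$, $\I=\check\I$ and $\lv\leq v\leq\uv$;
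\item $\displaystyle\max\Big(\lt_0,\frac{\lv_k-\nu_k(p)}{\mu_k}\Big)\leq\min\Big(\ut_0,\frac{\uv_i-K_i\Lambda-\nu_i(p)}{\mu_i}\Big)$.
\end{enumerate}
Then every feasible point of $(P_\SOC)$ extends to a feasible point of $(P''_\SOC)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:top} and condition 1, every state satisfying \eqref{eq:tap}--\eqref{eq:up} and \eqref{eq:soc} forms with $y^\Top(s)$ a pair in $\F(p)$. It remains to find such a state satisfying \eqref{eq:wit}. By condition 3, some $\check w_0\in[\lt_0,\ut_0]$ satisfies $\lv_i\leq\nu_i(p)+\mu_i\check w_0\leq\uv_i-K_i\Lambda$ for all $i$. The state defined by $\check q$, $\check\tau$, $\check\I$ and $\check w_0$ then meets all voltage requirements. Condition 2 gives \eqref{eq:soc} and the rest of \eqref{eq:wit}.
\end{proof}

These conditions take polynomial time to check. Conditions 1 and 3 consist of $O(n^2)$ affine inequalities on a box, and in condition 2 the flow $S_i$ ranges over a rectangle. If the substation transformer is the only device, then $\mu_i=1$, and the main inequality in condition 3 bounds the voltage spread:
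\[
\nu_i(p)-\nu_k(p)+K_i\Lambda\leq\uv_i-\lv_k.
\]

\section{Vanishing relaxation gap for the restricted problems}\label{sec:gap}

Fix the injections $s$. A \emph{tap rule} is a family $(\phi_j)_{j\in\B}$ of continuous non-decreasing real functions. A vector $x'\in\mathbb R^\G$ determines $\I'$ and $v'$ by \eqref{eq:x}, and $S'$ and $h'$ by \eqref{eq:affine}. We put $v_0'=1$ and define the sweep $T$ by
\[
T(x')_i=\frac{|S_i'|^2}{v_i'}+\sum_g\beta_{i,g}x_g',\qquad
T(x')_{\hat i}=-\phi_{\pi(i)}(v'_{\pi(i)})-h_i'.
\]
A fixed point of $T$, completed by $w_j'=\phi_j(v_j')$, is a state satisfying \eqref{eq:ac}.

\begin{lemma}\label{lem:mono}
Let $(y,y^\Lin)$ satisfy \eqref{eq:copy} and \eqref{eq:rev}, with $v>0$. Then $T$ is continuous and non-decreasing on the box $[x^\Lin,x]$. Moreover, for $x'$ in this box and $\xi=x-x'$,
\begin{equation}\label{eq:lines}
\I_i'\leq\I_i+\sum_g\beta_{i,g}\xi_g,\qquad |S_i'|^2\leq|S_i|^2+v_i\sum_g\beta_{i,g}\xi_g.
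\end{equation}
\end{lemma}

\begin{proof}
On the box, $v'\geq v>0$, so $T$ is continuous. By \eqref{eq:affine}, $S_i^\Lin-S_i'$ is a non-negative combination of the $\zeta_{i,g}$. Therefore (H.Ang) and \eqref{eq:rev} give, for $g\in\G_i$,
\begin{equation}\label{eq:deriv}
\frac{\partial|S_i'|^2}{\partial x_g'}=-2\ip{\zeta_{i,g}}{S_i'}\geq-2\ip{\zeta_{i,g}}{S_i^\Lin}\geq-\beta_{i,g}v_i.
\end{equation}
This derivative is zero for $g\notin\G_i$. The factor $1/v_i'$ increases with $x'_{\hat i}$. Hence $\partial T_i/\partial x_g'\geq\beta_{i,g}(1-v_i/v_i')\geq0$. The components $T_{\hat i}$ are non-decreasing because $\phi_{\pi(i)}$ is non-decreasing and $d_{i,g}\geq0$.

The first inequality in \eqref{eq:lines} follows from \eqref{eq:x} and $\xi_i\geq0$. The second follows by integrating \eqref{eq:deriv} from $x'$ to $x$.
\end{proof}

\begin{lemma}\label{lem:fix}
Let $Y$ be a non-empty finite set of states with positive voltages, satisfying \eqref{eq:soc}, \eqref{eq:copy} and \eqref{eq:rev} with a common $y^\Lin$. Suppose that the tap rule satisfies
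\[
\phi_j(v_j)\geq w_j\quad\text{and}\quad\phi_j(v_j^\Lin)\leq w_j^\Lin,\qquad j\in\B,\ y\in Y.
\]
Then there is a state $y'$ satisfying \eqref{eq:ac}, with $w_j'=\phi_j(v_j')$, such that $y'\sqsubseteq y$ for all $y\in Y$ and $(y',y^\Lin)$ satisfies \eqref{eq:copy} and \eqref{eq:rev}.
\end{lemma}

\begin{proof}
For $y\in Y$, \eqref{eq:soc}, \eqref{eq:volt} and $\phi_j(v_j)\geq w_j$ give $T(x)\leq x$. Likewise, $\I^\Lin=0$ and $\phi_j(v_j^\Lin)\leq w_j^\Lin$ give $T(x^\Lin)\geq x^\Lin$. Let $x^{(0)}$ be the component-wise minimum of the vectors $x$ for $y\in Y$. By Lemma \ref{lem:mono}, $T(x^{(0)})\leq T(x)\leq x$ for each $y\in Y$, so $T(x^{(0)})\leq x^{(0)}$.

The iterates $x^{(m+1)}=T(x^{(m)})$ thus decrease and stay above $x^\Lin$. They converge to a fixed point $x'\in[x^\Lin,x^{(0)}]$. From $v\leq v'\leq v^\Lin$ we get $w\leq w'\leq w^\Lin$. Constraint \eqref{eq:rev} is preserved since $v'\geq v$.
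\end{proof}

The state $y'$ may violate the upper limits \eqref{eq:up}. The next result bounds the violation by the losses saved.

\begin{corollary}\label{cor:round}
Let $(y,y^\Lin)\in\F(p)$. There is a state $y'\sqsubseteq y$ satisfying \eqref{eq:tap}, \eqref{eq:low} and \eqref{eq:ac}, such that $(y',y^\Lin)$ satisfies \eqref{eq:copy} and \eqref{eq:rev}. If (H.Loss) holds, then with $\xi=x-x'$ and $\delta=\sum_{k\in\N}\lambda_k\xi_k\geq0$,
\begin{equation}\label{eq:error}
\begin{aligned}
L(y')&\leq L(y)-\delta,&\qquad v_i'&\leq v_i+K_i\delta,\\
\I_i'&\leq\I_i+K_i'\delta,&|S_i'|^2&\leq|S_i|^2+\uv_iK_i'\delta.
\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:fix} with $Y=\{y\}$ and
\[
\phi_j(u)=\max(w_j,\lt_ju).
\]
This rule holds the secondary voltage constant as long as the tap range permits. It meets the assumptions of the lemma because $w_j\leq w_j^\Lin$ and $\lt_jv_j^\Lin\leq w_j^\Lin$. As $w_j\leq\ut_jv_j\leq\ut_jv_j'$, the state $y'$ satisfies \eqref{eq:tap}. It satisfies \eqref{eq:low} since $v'\geq v$.

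Now assume (H.Loss). From $w_j\geq\lt_jv_j$ we get $w_j'-w_j\leq\lt_j(v_j'-v_j)$. Passivity gives $d_{i,\hat k}\leq2\Im(z_i)b_k\mathbf 1_{k\succeq i}$. Since $\xi_{\hat k}=v_k'-v_k\geq0$, \eqref{eq:volt} and \eqref{eq:affine} yield
\[
v_i'-v_i=w'_{\pi(i)}-w_{\pi(i)}+\sum_gd_{i,g}\xi_g\leq\big(M(\lt)(v'-v)\big)_i+\sum_{k\in\N}d_{i,k}\xi_k.
\]
Therefore
\[
\xi_{\hat i}=v_i'-v_i\leq\sum_{k\in\N}D_{i,k}\xi_k\leq K_i\delta.
\]
The first of these two inequalities also gives $\sum_g\beta_{i,g}\xi_g\leq K_i'\delta$. The bounds on $\I'$ and $S'$ then follow from \eqref{eq:lines} and $v_i\leq\uv_i$. Finally, using $\Re(\zeta_{0,\hat l})\leq0$,
\[
L(y)-L(y')=\Re(s_0-s_0')=\sum_g\Re(\zeta_{0,g})\xi_g\geq\sum_{k\in\N}\lambda_k\xi_k=\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:one}
Consider a passive radial network with any number of continuously controllable VRTs and capacitor banks. Assume one of the following:
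\begin{enumerate}
\item $\beta=0$ and the cost is monotone.
\item (H.Ang) and (H.Loss) hold and the cost is loss-driven.
\end{enumerate}
Then $\val(P')=\val(P'_\SOC)$.
\end{theorem}

\begin{proof}
Take a feasible point of $(P'_\SOC)$. At every node, replace $y$ by the state $y'$ of Corollary \ref{cor:round} and keep $y^\Lin$. We have $e_i'=e_i-\sum_g\beta_{i,g}\xi_g$, so \eqref{eq:lines} shows that \eqref{eq:safe} is preserved. Since $e'\geq0$ and $v'\leq v^\Lin$, this implies \eqref{eq:up}. The new point is thus feasible for $(P')$.

In case 1, all $\zeta_{i,g}$ lie in the first quadrant, and \eqref{eq:mono} follows from \eqref{eq:affine} and \eqref{eq:lines}. In case 2, \eqref{eq:error} shows that $L$ and $\Re(s_0)$ do not increase. In both cases the cost does not increase, so $\val(P')\leq\val(P'_\SOC)$. The reverse inequality holds for any relaxation.
\end{proof}

We turn to $(P'')$, where nothing prevents the sweep from crossing the upper limits. The witness is used to come back.

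\begin{lemma}\label{lem:key}
Assume (H.Loss), and that $\F(p)$ contains a witness. Then $L(y)$ attains its minimum over $\F(p)$, and every minimizer satisfies \eqref{eq:ac}.
\end{lemma}

\begin{proof}
Since $r_k\geq\lambda_k>0$, a bound on $L$ bounds $\I$, and hence $y$. By Lemma \ref{lem:top} applied to $y^\Lin$, we have $v\leq v^\Lin\leq v^\Top(s)$, so $y^\Lin$ is bounded too. The minimum is therefore attained.

Let $(y,y^\Lin)$ be a minimizer, and let $y'$ and $\delta$ be given by Corollary \ref{cor:round}. Suppose that $\delta>0$. Then $L(y)\geq L(y')+\delta>0$. Let $(\check y,\check y^\Lin)$ be a witness, and set
\[
\theta=\frac{\delta}{\delta+L(\check y)},\qquad\text{so that}\qquad(1-\theta)\delta=\theta L(\check y).
\]
Consider the pair $(\tilde y,\tilde y^\Lin)=(1-\theta)(y',y^\Lin)+\theta(\check y,\check y^\Lin)$. By convexity it satisfies all the constraints of $\F(p)$, except possibly \eqref{eq:up}. By \eqref{eq:error} and \eqref{eq:wit},
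\[
\tilde v_i\leq(1-\theta)(\uv_i+K_i\delta)+\theta\big(\uv_i-K_iL(\check y)\big)=\uv_i.
\]
The same computation applies to $\I_i$ with the constant $K_i'$, and to the convex function $|S_i|^2$ with the constant $\uv_iK_i'$. So the pair belongs to $\F(p)$. However,
\[
L(\tilde y)\leq(1-\theta)(L(y)-\delta)+\theta L(\check y)=(1-\theta)L(y)<L(y),
\]
which contradicts minimality.

Hence $\delta=0$. Then $\xi_k=0$ for every line $k$, and $v'=v$ by \eqref{eq:error}. Thus $x=x'$, and $y$ satisfies \eqref{eq:ac}.
\end{proof}

\begin{theorem}\label{th:two}
Consider a passive radial network with any number of continuously controllable VRTs and capacitor banks. Assume that (H.Ang) and (H.Loss) hold and that the cost is loss-driven. Then $\val(P'')=\val(P''_\SOC)$. If the cost is strictly increasing in $L$ or in $\Re(s_0)$ at each node, then every optimal solution of $(P''_\SOC)$ satisfies \eqref{eq:ac}.
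\end{theorem}

\begin{proof}
Take a feasible point of $(P''_\SOC)$. Keep its storage variables and its witnesses. At each node, replace $(y,y^\Lin)$ by a minimizer of $L$ over $\F(p)$. By Lemma \ref{lem:key}, the new point is feasible for $(P'')$. The active injections $\Re(s)$ are unchanged, so neither $L$ nor $\Re(s_0)$ increases. This proves the equality. Under strict monotonicity, an optimal solution must already minimize $L$ over $\F(p)$ at each node, and Lemma \ref{lem:key} applies to it.
\end{proof}

The margin in \eqref{eq:wit} involves the losses of the whole network. Without capacitor banks, this margin need not fit inside the voltage band. Let $b=0$, so that $S^\Lin$ depends only on $s$, and fix $0<\varepsilon\leq\min_i\lv_i$. Let $\F^-(s)$ be the convex set of states with injections $s$ which satisfy \eqref{eq:soc}, \eqref{eq:rev}, $\varepsilon\leq v_i\leq\uv_i$ for $i\in\N$, and \eqref{eq:tap} \emph{without the lower bound on $w_0$}. Define $(P''')$ by replacing the witness of $(P'')$ with two auxiliary objects, both having the same injections $s$ as $y$:
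\begin{enumerate}
\item[(i)] a pair $(\check y,\check y^\Lin)\in\F(p)$ satisfying \eqref{eq:safe};
\item[(ii)] a state $y^\circ\in\F^-(s)$ with $v_i^\circ+K_iL(y^\circ)\leq\uv_i$ for all $i\in\N$.
\end{enumerate}
Requirement (i) is the restriction of $(P'_\SOC)$, at a tap setting unrelated to that of $y$. In (ii), the supply voltage may be lowered at will, and the line limits and the limits $\lv$ are ignored.

\begin{theorem}\label{th:three}
Under the assumptions of Theorem \ref{th:two}, and if $b=0$, we have $\val(P''')=\val(P'''_\SOC)$.
\end{theorem}

\begin{proof}
Take a feasible point of $(P'''_\SOC)$ and fix a node. The operating point at this node lies in $\F^-(s)$. Let $y$ minimize $L$ over $\F^-(s)$; the sublevel sets are again compact. It suffices to find a state $y'$ with injections $s$ and $L(y')\leq L(y)$, satisfying \eqref{eq:ac}, such that $(y',y^\Top(s))\in\F(p)$.

By Lemma \ref{lem:top}, we may apply Lemma \ref{lem:fix} with $Y=\{y,\check y\}$, $y^\Lin=y^\Top(s)$ and
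\[
\phi_j(u)=\max(w_j,\check w_j,\lt_ju).
\]
The resulting state $y'$ satisfies \eqref{eq:ac} and \eqref{eq:tap}, and \eqref{eq:low} since $v'\geq\check v$. As $b=0$, the line coordinates of every lossless state vanish, so $x_k'\geq0=\check x_k^\Lin$ for $k\in\N$. Hence $\sum_g\beta_{i,g}(\check x_g-x_g')\leq\check e_i$. The line limits for $y'$ now follow from \eqref{eq:lines} and \eqref{eq:safe}, both applied to $\check y$.

It remains to treat the losses and the upper voltage limits. Let $\xi=x-x'\geq0$ and $\delta=\sum_{k\in\N}\lambda_k\xi_k$. Since $b=0$, \eqref{eq:affine} gives $L(y')=L(y)-\delta$. Put $U_0=0$ and $U_i=\sum_{k\in\N}D_{i,k}\xi_k$, so that $U_i=\lt_{\pi(i)}U_{\pi(i)}+\sum_{k\in\N}d_{i,k}\xi_k$. We claim that
\begin{equation}\label{eq:dich}
v_j'\leq\max(\check v_j^\Lin,\ v_j+U_j),\qquad w_j'\leq\max(\check w_j^\Lin,\ w_j+\lt_jU_j),\qquad j\in\B.
\end{equation}
This holds at the root, because $\lt_0\leq\check w_0\leq\check w_0^\Lin$. Suppose it holds at $\pi(i)$. We have $h_i'\leq\check h_i^\Lin$ since $\I'\geq0$, and $h_i'=h_i+\sum_kd_{i,k}\xi_k$. Adding $h_i'$ to the bound on $w'_{\pi(i)}$ gives the bound on $v_i'$. The bound on $w_i'=\phi_i(v_i')$ follows, using $\check w_i\leq\check w_i^\Lin$, $\lt_i\check v_i^\Lin\leq\check w_i^\Lin$ and $\lt_iv_i\leq w_i$. This proves \eqref{eq:dich}.

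Consequently $v_i'\leq\uv_i+K_i\delta$. If $\delta>0$, the computation in Lemma \ref{lem:key}, with $y^\circ$ in place of $\check y$, gives a point of $\F^-(s)$ with smaller losses than $y$. So $\delta=0$ and $v'\leq\uv$.
\end{proof}

Every feasible point of a restricted problem gives a feasible point of $(P)$. Theorems \ref{th:one}--\ref{th:three} therefore have the following consequence.

\begin{theorem}[A posteriori bound]\label{th:post}
Let $(Q)$ be one of $(P')$, $(P'')$, $(P''')$, under the assumptions of the corresponding theorem. Then $\val(P_\SOC)\leq\val(P)\leq\val(Q_\SOC)$.\hfill\qed
\end{theorem}

Proposition \ref{prop:prior} gives $\val(P''_\SOC)=\val(P_\SOC)$, and we obtain exactness for the original problem.

\begin{theorem}[A priori exactness]\label{th:prior}
Under the assumptions of Proposition \ref{prop:prior} and Theorem \ref{th:two}, we have $\val(P)=\val(P_\SOC)$.\hfill\qed
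\end{theorem}

\section{Discussion on the scope of the results}\label{sec:discuss}

\subsection{Reverse power flows}
Let $b=0$. Let $\hat S_i^+$ be the lossless flow on line $i$ at maximal injections, with its real and imaginary parts replaced by their positive parts. Choose $\beta_{i,k}=2\ip{\zeta_{i,k}}{\hat S_i^+}/\lv_i$, recursively towards the root. Seen as vectors of $\mathbb R^2$, the $\zeta_{i,k}$ are then the matrix products whose strict positivity is condition C1 of \cite[Theorem 1]{GLTL}.

Thus C1 implies (H.Ang), (H.Loss) and condition 1 of Proposition \ref{prop:prior}. It is reported in \cite{GLTL} to hold on four IEEE test feeders and two real networks. Under C1, Theorem \ref{th:two} replaces the other condition of \cite{GLTL}, namely $v^\Lin\leq\uv$ at the optimum, by the existence of a witness.

\subsection{Discrete tap ratios}
Suppose that the squared ratio at bus $j$ must lie in a finite set, with extreme values $\lt_j$ and $\ut_j$ and with consecutive values at most $\eta_j$ apart. Take $\eta_j=0$ for a fixed ratio. Branch-and-bound is suggested for this case in \cite{GAG}. A single convex program already gives a feasible policy and an upper bound.

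\begin{proposition}
Let $\beta=0$ and let the cost be monotone. Add to $(P'_\SOC)$ the constraints
\[
w_j^\Lin\geq w_j+\eta_jv_j+\ut_j(v_j^\Lin-v_j),\qquad j\in\B.
\]
From every feasible point one obtains a feasible point of $(P)$ with admissible discrete ratios and no larger cost.
\end{proposition}

\begin{proof}
Let $\tau_j$ be the smallest admissible value with $\tau_j\geq w_j/v_j$. Then $\tau_jv_j\leq w_j+\eta_jv_j$, and so $\tau_jv_j^\Lin\leq w_j^\Lin$. Lemma \ref{lem:fix} applies with $\phi_j(u)=\tau_ju$. We conclude as in case 1 of Theorem \ref{th:one}.
\end{proof}

\subsection{Unbalanced multi-phase networks}
Our results concern single-phase or balanced networks. The direct analogue of \cite[Theorem 1]{GAG} for the semidefinite relaxation of \cite{GL} is false, as the following example shows.

Take one three-phase line with impedance matrix $z=\mathrm{Id}+\mathbf 1\mathbf 1^\top$ and source voltage $E=(1,\alpha^2,\alpha)$, where $\alpha=e^{2\ii\pi/3}$. Let the voltage band be $[0.95,1.05]$, and place a load $\sigma=0.0475$ on the first phase only. There is no reverse flow, and the linearized squared voltages $(1-4\sigma,1+\sigma,1+\sigma)$ are below $1.05^2$.

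In a feasible AC solution the unloaded phases carry no current. The loaded phase then satisfies $|V|+2\sigma/|V|=1$, which is impossible in the band. On the other hand, consider the two current vectors $J^\pm=0.05E\pm\sqrt\sigma\,(0,1,-1)$, flowing towards the load. They give the voltages $E-zJ^\pm=E-J^\pm$. The average of their rank-one liftings delivers the powers $(\sigma,0,0)$ at the squared voltages $(0.9025,0.95,0.95)$. So the relaxation is feasible.

\section{Case studies}\label{sec:cases}

Unless stated otherwise, $\lv_i=0.95^2$ and $\uv_i=1.05^2$, there are no line limits, $b=0$ and $q=0$. The only transformer is at the substation, with $[\lt_0,\ut_0]=[0.81,1.21]$.

\subsection{First use case: a feeder with an active voltage limit}
Consider a path of $n\geq2$ lines, each of impedance $z=0.05(1+\ii)/n$. Only the last bus has an injection. It is real and lies in $[-1.4,1.4]$ for all scenarios and all battery powers.

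Choose $\beta_{i,k}=2.8\,\Re(\zeta_{i,k})/0.95^2$. Each line crossed multiplies $\zeta_{i,k}$ by $1-0.14/(0.95^2n)$, so $\zeta_{i,k}\in[0.84,1]\,z$. Hence (H.Ang), (H.Loss) and condition 1 of Proposition \ref{prop:prior} hold. Moreover $\lambda_k\geq0.042/n$ and $D_{i,k}\leq2n|z|^2=0.01/n$, so $K_i\leq0.24$.

Take $\check\I_i=2.7$, so that $\Lambda=0.135$ and $K_i\Lambda\leq0.0324$. Condition 2 holds because $1.535^2+0.135^2<0.95^2\times2.7$. Both $|\nu_i|$ and $|\nu_i-\nu_k|$ are at most $0.14+0.0135=0.1535$. Condition 3 then follows from
\[
0.1535+0.0324<0.2,\qquad 0.9025+0.1535<1.21,\qquad 0.81<1.1025-0.1859.
\]
By Theorem \ref{th:prior}, $(P)$ has no relaxation gap, for every $n$, every scenario tree and every loss-driven cost.

Now consider a node with $s_n>0$. The sign constraint of \cite{GAG} is violated there. A loss minimizer satisfies $L\leq\Lambda$ and $v_n\geq w_0-0.2L$, so $w_0<1.21$. If no upper voltage limit were active, we could raise all of $w$ and $v_1,\dots,v_n$ by a small constant. This would give a minimizer violating \eqref{eq:ac} on the last line, contrary to Lemma \ref{lem:key}. So an upper limit is active. The linearized voltage at the same tap strictly exceeds that limit, and this operating point is excluded by the voltage restriction of \cite{GLTL,GAG}.

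\subsection{Second use case: sharpness of the assumptions}

\begin{proposition}\label{prop:sharp}
Each of the following changes allows a positive relaxation gap, already with $\beta=0$ and at most two lines:
\begin{enumerate}
\item in Theorem \ref{th:one}, letting $y^\Lin$ choose its taps independently of $y$, as suggested in \cite[Section 5.2]{GAG};
\item in Theorem \ref{th:two}, allowing all monotone costs;
\item in Theorem \ref{th:three}, omitting requirement (ii);
\item in Theorem \ref{th:two}, replacing $K_i$ by $(1-\gamma)K_i$, for any $\gamma\in(0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first three items, attach two leaves to the root, with $z_1=1/N$, $s_1=-N\sigma$, $z_2=1$ and $s_2=0.01$. Write $V_i=\sqrt{v_i}$. A feasible point of $(P)$ satisfies
\begin{equation}\label{eq:two}
\sqrt{w_0}=V_1+\sigma/V_1=V_2-0.01/V_2<1.0405.
\end{equation}
In the relaxation, the choice $\I_2=0.02$ gives $v_2=w_0$, so $\sqrt{w_0}$ can reach $1.05$.

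1. Let $N=1$ and $\sigma=0.095$. Then $V_1\geq0.95$ forces $\sqrt{w_0}\geq1.05$, so $(P)$ is infeasible. The relaxation is feasible with $\sqrt{w_0}=1.05$ and $V_1=0.95$. The lossless state with $w_0^\Lin=1$ has $v^\Lin=(0.81,1.02)\leq\uv$.

For items 2 and 3, let $\sigma=0.0475$. Then \eqref{eq:two} gives $V_1<0.994$, so every feasible point of $(P)$ has $\I_1>1.012N^2\sigma^2$. The relaxation contains the point with $\sqrt{w_0}=1.0475$, $V_1=1$, $\I_1=N^2\sigma^2$ and $\I_2=0.02$. Let $\check y$ be the state with $\check w_0=1$ and $\check\I=(0.0025N^2,10^{-4})$. It has $\check v=(0.9025,1.0199)$, and meets requirement (i) with $\check w_0^\Lin=1$.

2. For $N=1$, we have $K_1=K_2=1$ and $L(\check y)=0.0026$, so $\check y$ is a witness. The monotone cost $\I_1$ has a gap.

3. For $N=1000$, we have $0.012N\sigma^2>0.02$, so the cost $L$ has a gap.

4. Take a single line without transformer, with $z_1=1$, $\uv_1=1$ and $s_1=0.02\gamma$. Then $K_1=1$. The state with $\I_1=0.04$ satisfies \eqref{eq:soc} and has $v_1=0.96+0.04\gamma$, so $v_1+(1-\gamma)K_1L=1$. It can serve both as operating point and as weakened witness. But $(P)$ is infeasible, since $V_1-s_1/V_1=1$ forces $V_1>1$.
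\end{proof}

\section{Conclusion}
The zero-gap theorem of \cite{GAG} holds with continuously controllable VRTs and capacitor banks, once the secondary voltages of the linearized model are required to dominate the actual ones. For loss-driven costs, the conservative limits can be moved from the operating point to a witness with its own settings. The relaxation is then exact with active upper voltage limits, and this can be certified a priori. Costs on tap moves and a vanishing gap for discrete taps remain open.

\begin{thebibliography}{99}

\bibitem{GAG} M. Grangereau, W. van Ackooij, S. Gaubert, Multi-stage stochastic alternating current optimal power flow with storage: bounding the relaxation gap, arXiv:2109.14869 (2021).

\bibitem{FL} M. Farivar, S. H. Low, Branch flow model: relaxations and convexification, Parts I and II, IEEE Trans. Power Syst. 28 (2013).

\bibitem{GLTL} L. Gan, N. Li, U. Topcu, S. H. Low, Exact convex relaxation of optimal power flow in radial networks, IEEE Trans. Automat. Control 60 (2015); arXiv:1311.7170.

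\bibitem{Huang} S. Huang, Q. Wu, J. Wang, H. Zhao, A sufficient condition on convex relaxation of AC optimal power flow in distribution networks, IEEE Trans. Power Syst. 32 (2017).

\bibitem{LTZ} J. Lavaei, D. Tse, B. Zhang, Geometry of power flows and optimization in distribution networks, IEEE Trans. Power Syst. 29 (2014).

\bibitem{Nick} M. Nick, R. Cherkaoui, J.-Y. Le Boudec, M. Paolone, An exact convex formulation of the optimal power flow in radial distribution networks including transverse components, IEEE Trans. Automat. Control 63 (2018); arXiv:1605.01964.

\bibitem{LP} W. Liu, M. Paolone, Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks, arXiv:2610.27897 (2026).

\bibitem{Dai} X. Dai, DistFlow and its conic relaxation: regularity, monotonicity, and hybrid exactness via graph decomposition, arXiv:2610.41220 (2026).

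\bibitem{LLWO} Y. Liu, J. Li, L. Wu, T. Ortmeyer, Chordal relaxation based ACOPF for unbalanced distribution systems with DERs and voltage regulation devices, IEEE Trans. Power Syst. 33 (2018).

\bibitem{BGZ} M. Bazrafshan, N. Gatsis, H. Zhu, Optimal power flow with step-voltage regulators in multi-phase distribution networks, arXiv:1901.04566 (2019).

\bibitem{DMS} K. Dvijotham, E. Mallada, J. W. Simpson-Porco, High-voltage solution in radial power networks: existence, properties and equivalent algorithms, arXiv:1706.05290 (2017).

\bibitem{Zangwill} W. I. Zangwill, Non-linear programming via penalty functions, Management Science 13 (1967).

\bibitem{GL} L. Gan, S. H. Low, Convex relaxations and linear approximation for optimal power flow in multiphase radial networks, arXiv:1406.3054 (2014).

\end{thebibliography}

\end{document}
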